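# What the Median Measures After Quantization: A Staircase Law for the Beamspace Noise Floor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blind receivers can estimate the noise power from the median of the squared beamspace magnitudes. Behind low-resolution converters, this estimate is taken to be the power of noise plus quantization distortion. We determine what it converges to. We consider a uniform linear array with $D$ antennas, $L$ Rayleigh paths with equal average power and i.i.d. spatial frequencies, a fixed signal-to-noise ratio (SNR), and a bounded quantizer without offset or I/Q image. As $L,D\to\infty$, intermodulation products of order $k$ are invisible to the median if $L^k/D\to0$, become Gaussian noise if $L^k/D\to\infty$, and become Poisson shot noise in between. For uniform spatial frequencies and $L=D^\alpha$, the limit of the estimate is therefore a staircase in $\alpha$.

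We draw three consequences for $L=o(D)$. First, with 1-bit converters the estimate converges to the noise-plus-distortion power if and only if the spatial frequencies are uniform and $L^3/D\to\infty$. Second, soft-thresholding tuned by Stein's unbiased risk estimate retains the invisible products as an error floor, whereas a new parameter-free threshold removes them whenever the linear term outweighs all products, as it does for one bit. Third, for uniform spatial frequencies and known input power, an $M$-level quantizer can lower the critical exponent from $1/3$ to $1/(2M-1)$, and no further.

## I. Introduction

Millimeter-wave channels have few propagation paths, so their spatial Fourier transform, known as the beamspace representation, is approximately sparse. Most beams then contain only noise, and the noise power can be read off their median. Gallyas-Sanhueza and Studer [1] analyzed this estimator for white Gaussian noise. They combined it with Stein's unbiased risk estimate (SURE) to obtain NP BEACHES, a channel denoiser without tuning parameters.

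They also applied both methods behind 1-bit analog-to-digital converters (ADCs) [1, Sec. V-B]. There, the median is interpreted as the power of noise plus quantization error, on the condition that this error is approximately Gaussian. This condition competes with sparsity. A quantizer driven by a few plane waves produces intermodulation products that are again plane waves, so a sparse channel can have sparse distortion. A median ignores such distortion, and a sparsity-based denoiser mistakes it for signal.

In this paper, we ask what the median measures after quantization, and how many paths it takes for the distortion to act as noise.

### A. Prior Art in Quantization Distortion and Blind Estimation

Beamspace denoisers for low-resolution ADCs commonly use Bussgang's decomposition [4] and model the remainder as white Gaussian noise. The SURE-based algorithms in [2] do so, and their authors caution that their variance calculation presumes many paths. The recent blind denoiser in [3] uses the same model with a median-initialized noise estimate. These works support the Gaussian model by informal arguments and simulations.

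The second-order statistics of the distortion are classical [5], and the harmonics created by 1-bit sampling are well documented in radar [6]. Closest to our work, Mollén *et al.* [7] used Itô–Hermite polynomials to derive the spatial correlation of amplifier distortion. They observed that the number of distortion directions grows with the cube of the number of users, and that the distortion becomes isotropic once this number exceeds the number of antennas. The cubic scale is thus due to them. Correlations, however, do not determine a median. We derive the distribution over the beams, for all orders and through each transition.

Gaussian limits for Fourier coefficients are known for i.i.d. and weakly dependent sequences [8], [9] and for distortion under dense multisine excitation [10]. Our signals have line spectra with a freely chosen number of lines. We use the approximation of Hermite polynomials by multilinear forms [11], and our Poisson limit is akin to those for U-statistics in [12]. A staircase over polynomial degrees also occurs in kernel regression [13].

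### B. Contributions

For the Rayleigh multipath model of Section II, we derive the limiting empirical distribution of the quantized beamspace vector and the limit of the median-based estimator (Theorem 1). This yields the staircase and an exact condition for the white Gaussian model under 1-bit quantization (Corollaries 1 and 2). For sparse channels, we bound the error floor of SURE-tuned soft-thresholding from below and determine it exactly on the steps of the staircase (Theorem 2). We then propose a blind threshold whose error vanishes if the linear term dominates the products (Theorem 3). Finally, we identify the quantizers that cancel the most low-order products (Theorem 4). Our results on the estimators are asymptotic, and we report no simulations.

### C. Notation

Boldface letters denote vectors and matrices, $z^*$ is the complex conjugate, and $j^2=-1$. We write $\mathbb T=\mathbb R/\mathbb Z$, $e(t)=\exp(j2\pi t)$, and $\operatorname{sinc}(t)=\sin(\pi t)/(\pi t)$. The unitary discrete Fourier transform of $\mathbf a\in\mathbb C^D$ is $\tilde{\mathbf a}=\mathbf F\mathbf a$, with entries $\tilde a_d=D^{-1/2}\sum_{n=0}^{D-1}a_ne(-nd/D)$ indexed modulo $D$. We use

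$$\langle\mathbf a,\mathbf b\rangle=\mathbf b^{\mathrm H}\mathbf a/D,\qquad \|\mathbf a\|_D^2=\langle\mathbf a,\mathbf a\rangle,\qquad |||\mathbf a|||^2=\mathbb E\|\mathbf a\|_D^2 .$$

Scalar functions act entry-wise. Limits are taken as $D\to\infty$, and random quantities converge in probability unless stated otherwise. The relation $a\ll b$ means $a/b\to0$.

## II. Practical Guide to Blind Estimation After Quantization

### A. System Model

**System Model 1.** Let the gains $g_1,\dots,g_L$ be i.i.d. $\mathcal{CN}(0,1)$, and let the spatial frequencies $\theta_1,\dots,\theta_L$ be i.i.d. with an arbitrary probability density function (PDF) $f$ on $\mathbb T$. Let the noise samples $w_n$ be i.i.d. $\mathcal{CN}(0,N_0)$. These three families are independent. We observe $\mathbf y=\mathbf F\mathbf r$, where

$$r_n=Q\big(\sqrt{E_s}\,x_n+w_n\big),\qquad x_n=\frac1{\sqrt L}\sum_{\ell=1}^Lg_\ell\,e(n\theta_\ell),\qquad n=0,\dots,D-1 .$$

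The powers $E_s,N_0>0$, the PDF $f$, and the bounded measurable function $Q:\mathbb C\to\mathbb C$ are fixed.

Each $x_n$ is $\mathcal{CN}(0,1)$. The Itô–Hermite polynomials $H_{ab}$, defined by

$$\exp(sx+tx^*-st)=\sum_{a,b\ge0}\frac{s^at^b}{\sqrt{a!\,b!}}H_{ab}(x),\tag{1}$$

form an orthonormal basis for this distribution [14]. We expand the noise-averaged quantizer as

$$q(x)\triangleq\mathbb E\big[Q(\sqrt{E_s}x+w_0)\big]=\sum_{a,b}c_{ab}H_{ab}(x).$$

Throughout, we assume $c_{00}=c_{01}=0$ and $c_{10}\ne0$: there is no offset, no I/Q image, and a nonzero linear gain. This holds whenever the same odd, nondecreasing, nonconstant quantizer is applied to the real and imaginary parts.

The *order* of the pair $(a,b)$ is $k=a+b$. We define

$$P_{ab}=|c_{ab}|^2,\qquad P_k=\sum_{a+b=k}P_{ab},\qquad V=\mathbb E|r_n-q(x_n)|^2>0 .$$

The receive power is $E_y=V+\sum_kP_k$. The desired signal is the scaled beamspace channel $\mathbf s=c_{10}\tilde{\mathbf x}$, which has power $P_1$. The *noise-plus-distortion power* of Bussgang's decomposition is

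$$N_B\triangleq E_y-P_1=V+\sum_{k\ge2}P_k .$$

Since $q$ is bounded and nonconstant, it is not a polynomial, so infinitely many $P_k$ are positive. We denote by $\kappa$ the smallest $k\ge2$ with $P_k>0$.

### B. Existing Blind Estimators

**Estimator 1 (Noise Power [1]).** Let $\widehat N_0=\operatorname{median}(|\mathbf y|^2)/\log 2$.

**Estimator 2 (SURE-Tuned Denoiser [1], [2]).** Let $\eta(y;\tau)=(y/|y|)[|y|-\tau]_+$ be the soft-thresholding function, with $\eta(0;\tau)=0$. Given a noise power estimate $\widehat N\ge0$, output $\eta(\mathbf y;\hat\tau)$, where $\hat\tau\ge0$ minimizes the estimated mean-square error (MSE)

$$\widehat{\mathit{MSE}}(\tau)=A_D(\tau)+\widehat NB_D(\tau)-\widehat N,\tag{2}$$

$$A_D(\tau)=\frac1D\sum_d\min\{|y_d|^2,\tau^2\},\qquad B_D(\tau)=\frac1D\sum_{d:\,|y_d|>\tau}\Big(2-\frac{\tau}{|y_d|}\Big).$$

This is the complex-valued form of SURE thresholding [15], [16]. The choice $\widehat N=\widehat N_0$ gives NP BEACHES. The 1-BEACHES and $\alpha$-BEACHES algorithms of [2] correspond, up to scaling, to constants $\widehat N\ge N_B$.

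### C. Proposed Blind Nonparametric Denoiser

**Estimator 3 (Path-Count Threshold).** Let $\widehat E_s=[\|\mathbf y\|_D^2-\widehat N_0]_+$ be the signal power estimate of [1]. Let $\widehat L$ be the smallest $i\ge1$ such that the $i$ largest entries of $|\mathbf y|^2$ sum to at least $D\widehat E_s/2$. Output

$$\hat{\mathbf s}=\eta(\mathbf y;\check\tau)\qquad\text{with}\qquad\check\tau^2=\|\mathbf y\|_D^2\sqrt{D/\widehat L+D^2/\widehat L^3}.$$

Estimator 3 uses no knowledge of $Q$, $f$, $L$, $E_s$, or $N_0$. Given $\mathbf y$, it takes $\mathcal O(D)$ operations, because $\widehat L$ can be found by weighted selection. The intuition is that a path has beamspace power of order $D/L$, whereas noise and products have power of order at most $1+D/L^2$. The squared threshold tracks the geometric mean of these two levels.

## III. Theory

We first introduce the asymptotic regime and the limiting distribution. We then analyze Estimators 1 to 3.

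### A. Statistical Model for the Noise Floor

Except in Proposition 1, we let $L=L(D)\to\infty$ and assume that

$$\lambda_k\triangleq\lim L^k/D\in[0,\infty]$$

exists for every $k\ge1$. Every sequence with $L\to\infty$ has a subsequence of this kind, so conclusions that do not depend on the choice of subsequence hold without this assumption.

We call order $k$ *resolved* if $\lambda_k=0$, *critical* if $0<\lambda_k<\infty$, and *dense* if $\lambda_k=\infty$. At most one order is critical, and it is then the smallest order that is not resolved. Let $f_{ab}$ be the PDF on $\mathbb T$ of the product frequency $\theta_1+\dots+\theta_a-\theta_{a+1}-\dots-\theta_{a+b}$.

**Definition 1 (Local Noise Floor).** Let $\xi$ be uniform on $\mathbb T$. For each pair $(a,b)$ of critical order $k$, set $\mu_{ab}=\lambda_k/(a!\,b!)$. Given $\xi$, let the $\Pi_{ab}$ be independent Poisson processes on $\mathbb R$ with rates $\mu_{ab}f_{ab}(\xi)$. Each point $t$ carries an independent mark $G_t$, distributed as a product of $k-1$ independent unit-mean exponential variables. The *local noise floor* is

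$$S=V+\sum_{a+b\text{ dense}}P_{ab}f_{ab}(\xi)+\sum_{a+b\text{ critical}}\frac{P_{ab}}{\mu_{ab}}\sum_{t\in\Pi_{ab}}G_t\operatorname{sinc}^2(t).\tag{3}$$

Since $\int\operatorname{sinc}^2=1$, its mean is $\mathbb E[S]=V+\sum_{k:\lambda_k>0}P_k$.

### B. Analysis of Estimator 1

Our main result is the following. The proof is given in Appendix A.

**Theorem 1.** *Consider System Model 1 in the regime of Section III-A. The empirical distribution of $y_0,\dots,y_{D-1}$ converges weakly, in probability, to the distribution of $Y=\sqrt S\,Z$, where $Z\sim\mathcal{CN}(0,1)$ is independent of $S$. Moreover, $\widehat N_0\to N_\infty$, where $N_\infty$ is the unique solution of*

$$\mathbb E\big[2^{-N_\infty/S}\big]=\tfrac12 .$$

*It satisfies $V\le N_\infty\le\mathbb E[S]$, and $N_\infty=\mathbb E[S]$ if and only if $S$ is almost surely constant.*

Theorem 1 has three implications: (i) Resolved orders carry power but leave no trace in the distribution. (ii) Dense orders act as Gaussian noise, which can be colored if $f$ is not uniform. (iii) A critical order with positive power makes the noise non-Gaussian even if $f$ is uniform.

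The next three results are proved in Appendix B.

**Corollary 1 (Staircase).** *Let $f$ be uniform and $L=D^{\alpha+o(1)}$ with $0<\alpha<1$, where $1/\alpha$ is not an order with positive power. Then*

$$\widehat N_0\to V+\sum_{k>1/\alpha}P_k .$$

*If $L\to\infty$ and $L=D^{o(1)}$, then $\widehat N_0\to V$ for every $f$.*

**Corollary 2 (Validity of the White Gaussian Model).** *In the setting of Theorem 1, let $L\ll D$. Then $N_\infty\le N_B$. Equality holds if and only if the empirical distribution of $\mathbf y-\mathbf s$ converges to $\mathcal{CN}(0,N_B)$. Furthermore:*

1. *Equality requires $L^\kappa/D\to\infty$. For uniform $f$, this condition is also sufficient.*
2. *For the 1-bit quantizer $Q(u)=\operatorname{sign}\Re u+j\operatorname{sign}\Im u$, equality holds if and only if $f$ is uniform and $L^3/D\to\infty$.*

**Remark 1.** For Bernoulli–Gaussian signals in white Gaussian noise, Estimator 1 asymptotically overestimates the noise power [1, Thm. 1]. For sparse channels behind a quantizer, any asymptotic error relative to $N_B$ has the opposite sign.

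For a fixed number of paths, all products are resolved and the limit is random. Let $v(x)=\mathbb E|Q(\sqrt{E_s}x+w_0)-q(x)|^2$.

**Proposition 1.** *Consider System Model 1 with fixed $L$. Then*

$$\widehat N_0\to\int_{\mathbb T^L}v\Big(L^{-1/2}\sum_\ell g_\ell e(\phi_\ell)\Big)\,d\boldsymbol\phi,$$

*and this limit has mean $V$.*

### C. Analysis of Estimator 2

Let $P_{\rm res}=\sum_{k\ge2:\,\lambda_k=0}P_k$ be the power of the resolved products. The following result is proved in Appendix C.

**Theorem 2.** *In the setting of Theorem 1, let $L\ll D$.*

1. *For every $f$ and every noise estimate $\widehat N\ge0$ that is bounded in probability,*
$$\|\eta(\mathbf y;\hat\tau)-\mathbf s\|_D^2\ge P_{\rm res}-o_P(1),\qquad\min_{\gamma\in\mathbb C}\|\gamma\,\eta(\mathbf y;\hat\tau)-\mathbf s\|_D^2\ge\frac{P_1P_{\rm res}}{P_1+P_{\rm res}}-o_P(1).$$
2. *Suppose that $f$ is uniform, that no order with positive power is critical, and that $\widehat N\to N$ for a constant $N\ge N_\infty$. Then*
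$$\|\eta(\mathbf y;\hat\tau)-\mathbf s\|_D^2\to P_{\rm res}\qquad\text{and}\qquad\widehat{\mathit{MSE}}(\hat\tau)\to N_\infty-N .$$

Neither exact knowledge of $N_B$ nor a rescaling of the output removes the floor. In the setting of part 2, NP BEACHES reports an MSE that tends to zero while its actual error tends to $P_{\rm res}$. The theorem does not constrain estimators that model the quantizer explicitly, such as those in [17].

### D. Analysis of Estimator 3

The floor in Theorem 2 is caused by the tuning rule and not by soft-thresholding itself. The proof of the next result is given in Appendix D.

**Theorem 3.** *Consider System Model 1 with $1\ll L\ll D$ and any PDF $f$. If $P_1>\sum_{k\ge2}P_k$, then Estimator 3 satisfies*

$$\|\hat{\mathbf s}-\mathbf s\|_D^2\to0,\qquad\|\hat{\mathbf s}\|_D^2\to P_1,\qquad\|\mathbf y-\hat{\mathbf s}\|_D^2\to N_B .$$

The residual power $\|\mathbf y-\hat{\mathbf s}\|_D^2$ is thus a consistent blind estimate of $N_B$, including in the regimes where the median is not.

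## IV. Applications to Low-Resolution Receivers

### A. 1-Bit Receivers

Let $\rho=E_s/(E_s+N_0)$. The arcsine law, stated in (9) below, gives $E_y=2$ and

$$\sum_kP_k=\frac4\pi\arcsin\rho=\frac4\pi\Big(\rho+\frac{\rho^3}6+\frac{3\rho^5}{40}+\cdots\Big),\qquad V=\frac4\pi\arccos\rho,$$

where $P_k$ is the term of degree $k$. Hence $\kappa=3$, and the steps are at $\alpha=1/3,1/5,1/7,\dots$ Table I evaluates Corollary 1 and Theorem 2.

**Table I.** Limits for 1-bit ADCs, uniform $f$, and $L=D^{\alpha+o(1)}\to\infty$. The ratio $P_{\rm res}/P_1$ is the normalized MSE of NP BEACHES. The limit $\mathit{SNR}\to\infty$ is taken after $D\to\infty$.

| Regime | $N_\infty$ at 10 dB | $P_{\rm res}/P_1$ at 10 dB | $N_\infty$, $\mathit{SNR}\to\infty$ | $P_{\rm res}/P_1$, $\mathit{SNR}\to\infty$ |
|---|---|---|---|---|
| $1/3<\alpha<1$ | 0.843 | 0 | 0.727 | 0 |
| $1/5<\alpha<1/3$ | 0.683 | 0.138 | 0.515 | 0.167 |
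| $1/7<\alpha<1/5$ | 0.624 | 0.189 | 0.419 | 0.242 |
| $\alpha=0$ | 0.547 | 0.255 | 0 | 0.571 |

Only in the first row does $N_\infty$ equal $N_B$. In the other rows, fewer paths lead to a larger denoising error. As an indication of scale, the number of third-order products of type $(2,1)$ per beam is about $L^3/(2D)$, which equals one near $L=6$ for $D=128$.

Since $\arcsin\rho<2\rho$, Theorem 3 applies at every SNR. It also gives $\frac\pi4\|\hat{\mathbf s}\|_D^2\to\rho$, which is a consistent blind estimate of the SNR *before* quantization.

### B. Multi-Level Receivers

By Corollary 2, for uniform $f$ the white Gaussian model needs $L\gg D^{1/\kappa}$ paths. We now determine the largest possible $\kappa$. Let $\sigma^2=(E_s+N_0)/2$, and let $\mathit{He}_k$ be the Hermite polynomials for the standard normal PDF $\varphi$. The proof is given in Appendix E.

**Theorem 4.** *In System Model 1, let $Q(u)=Q_0(\Re u)+jQ_0(\Im u)$, where $Q_0$ is a real step function with at most $M-1$ jumps. Then $\kappa\le2M-1$. Equality holds if and only if the jumps are located at $\sigma t_1,\dots,\sigma t_{M-1}$ and have heights proportional to $\omega_i/\varphi(t_i)$. Here, the $t_i$ are the zeros of $\mathit{He}_{M-1}$ and the $\omega_i$ are the Gauss–Hermite quadrature weights.*

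For two bits, the optimal thresholds are $0$ and $\pm\sqrt3\sigma$, and the levels are proportional to $\pm1$ and $\pm(1+e^{3/2}/2)$. This design lowers the required number of paths from the order $D^{1/3}$ of the Lloyd–Max quantizer [18] to $D^{1/7}$. It requires gain control, and it raises the fraction of output power that is uncorrelated with the input from about 12% to about 20%.

## V. Conclusions

We have determined the limit of the median-based noise estimator for quantized Rayleigh multipath channels. The median responds only to intermodulation orders whose products are numerous enough to occupy a positive fraction of the beams. For sparse channels, the remaining products pass through SURE-tuned soft-thresholding. A threshold based on an estimated path count removes them when the linear term dominates.

Several questions remain. Channels with one dominant path and diffuse scattering lie outside our model. We have not derived convergence rates, and we make no claim that Estimator 3 outperforms NP BEACHES for arrays of practical size.

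## Appendix A: Proof of Theorem 1

### A. Prerequisites

Write $\mathbf r=q(\mathbf x)+\boldsymbol\zeta$. Given the channel, the $\zeta_n$ are independent, have zero mean and variance $v(x_n)$, and are bounded by $2\sup|Q|$.

For $k=a+b\ge1$, let $\mathcal E_{ab}$ be the set of $\varepsilon\in\{-1,0,1\}^L$ with $a$ entries equal to $1$ and $b$ entries equal to $-1$. Let $g^\varepsilon=\prod_{\varepsilon_\ell=1}g_\ell\prod_{\varepsilon_\ell=-1}g_\ell^*$. These variables are orthonormal. Define the vector $\mathbf U_{ab}$ and its transform by

$$U_{ab}[n]=\sqrt{\frac{a!b!}{L^k}}\sum_{\varepsilon\in\mathcal E_{ab}}g^\varepsilon e(n\,\varepsilon\cdot\theta),\qquad\tilde U_{ab}[d]=\sqrt{\frac{a!b!D}{L^k}}\sum_{\varepsilon\in\mathcal E_{ab}}g^\varepsilon K\Big(\varepsilon\cdot\theta-\frac dD\Big).$$

Here, $K(t)=D^{-1}\sum_{n=0}^{D-1}e(nt)$ satisfies $|K(t)|\le\min\{1,1/(2D|t|)\}$ for $|t|\le1/2$.

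**Lemma 1.** *We have $|||H_{ab}(\mathbf x)-\mathbf U_{ab}|||\to0$. Moreover, $D^{-1}\sum_n\psi(x_n)\to\mathbb E[\psi(x_0)]$ whenever $\mathbb E|\psi(x_0)|<\infty$.*

*Proof.* For fixed $n$, the variables $z_\ell=g_\ell e(n\theta_\ell)$ are i.i.d. $\mathcal{CN}(0,1)$. The left side of (1) at $x_n$ is the product over $\ell$ of the same expression at $z_\ell$, with $s$ and $t$ divided by $\sqrt L$. Comparing coefficients expands $H_{ab}(x_n)$ in the orthonormal products $\prod_\ell H_{a_\ell b_\ell}(z_\ell)$. The terms with all $a_\ell+b_\ell\le1$ sum to $U_{ab}[n]$. Hence

$$\mathbb E|H_{ab}(x_n)-U_{ab}[n]|^2=1-\frac{L(L-1)\cdots(L-k+1)}{L^k}\to0 .$$

Next, $\mathbb E|D^{-1}\sum_nU_{ab}[n]|^2\le\int|K|^2f_{ab}\to0$ by dominated convergence. This proves the second claim for polynomials, which are dense among the integrable functions. ∎

**Lemma 2.** *For every $\tau>0$,*

$$\frac1D\sum_d\mathbb E\min\{|\tilde U_{ab}[d]|^2,\tau^2\}\le2\tau^2\frac{L^k}D+2\tau\sqrt{\frac{L^k}D}.$$

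*Proof.* For all $\Lambda>0$ and $t\in\mathbb T$,

$$\sum_d\min\{\Lambda|K(t-d/D)|^2,\tau^2\}\le2\tau^2+2\sum_{i\ge1}\min\Big\{\frac\Lambda{4i^2},\tau^2\Big\}\le2\tau^2+2\tau\sqrt\Lambda .\tag{4}$$

Take $\Lambda=a!b!D/L^k$. Given the frequencies, $\tilde U_{ab}[d]$ has variance $\sum_\varepsilon\Lambda|K(\varepsilon\cdot\theta-d/D)|^2$. The function $\min\{\cdot,\tau^2\}$ is concave and subadditive. Jensen's inequality, (4), and $|\mathcal E_{ab}|\le D/\Lambda$ thus give the bound $2\tau^2/\Lambda+2\tau/\sqrt\Lambda$. ∎

Let $\chi_u(z)=\exp(2j\Re\{u^*z\})$. A $\mathcal{CN}(0,N)$ variable has characteristic function $\mathbb E\chi_u=e^{-|u|^2N}$.

**Lemma 3.** *Let $V_D=D^{-1}\sum_nv(x_n)$. For every $u\in\mathbb C$, and for any $L$,*

$$\frac1D\sum_d\chi_u(y_d)-e^{-|u|^2V_D}\,\frac1D\sum_d\chi_u\big([\mathbf Fq(\mathbf x)]_d\big)\to0 .$$

*Proof.* Condition on the channel. Let $\hat v(i)$ and $\hat\pi(i)$ be the averages over $n$ of $e(-ni/D)\,\mathbb E|\zeta_n|^2$ and $e(-ni/D)\,\mathbb E[\zeta_n^2]$, respectively. Then

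$$\mathbb E[\tilde\zeta_d\tilde\zeta_{d'}^*]=\hat v(d-d'),\qquad\mathbb E[\tilde\zeta_d\tilde\zeta_{d'}]=\hat\pi(d+d'),\qquad\hat v(0)=V_D .$$

By Parseval's identity, $\sum_i|\hat v(i)|^2$ and $\sum_i|\hat\pi(i)|^2$ are bounded. For all but $\mathcal O(D^{3/2})$ pairs $(d,d')$, the numbers $\hat v(d-d')$, $\hat\pi(d+d')$, $\hat\pi(2d)$, and $\hat\pi(2d')$ therefore have modulus at most $D^{-1/4}$.

The variables $\tilde\zeta_d$ are sums of independent zero-mean terms of size $\mathcal O(D^{-1/2})$. For the pairs above, a second-order expansion of the characteristic function gives

$$\mathbb E\chi_u(\tilde\zeta_d)=e^{-|u|^2V_D}+o(1),\qquad\mathbb E[\chi_u(\tilde\zeta_d)\chi_u(\tilde\zeta_{d'})^*]=e^{-2|u|^2V_D}+o(1),$$

uniformly in the channel. The difference in the lemma is an average of the variables $\chi_u(\tilde\zeta_d)-e^{-|u|^2V_D}$ with unit-modulus weights that depend only on the channel. Its second moment thus tends to zero. ∎

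### B. Joint Moments of the Intermodulation Products

We call a model *smooth* if its i.i.d. gains are bounded, circularly symmetric, and of unit variance, and its PDF is a trigonometric polynomial. We define $\mathbf U_{ab}$ in a smooth model by the same formula.

The original model can be approximated by smooth ones. Truncate and renormalize each gain to obtain $g'_\ell$. Replace $f$ by a Fejér mean $f'$, and couple the frequencies independently over $\ell$ so that $\Pr[\theta_\ell\neq\theta_\ell']\le\|f-f'\|_1$. The pair $(g_\ell,g'_\ell)$ is invariant under a common phase rotation, so the terms of $U_{ab}[n]-U'_{ab}[n]$ for different $\varepsilon$ are orthogonal. With $\Gamma=g_1\cdots g_k$ and $\Gamma'=g_1'\cdots g_k'$, we obtain

$$|||\mathbf U_{ab}-\mathbf U'_{ab}|||\le\big(\mathbb E|\Gamma-\Gamma'|^2\big)^{1/2}+2\sqrt{k\|f-f'\|_1}.\tag{5}$$

The right side does not depend on $D$ and can be made arbitrarily small.

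**Lemma 4.** *In a smooth model, the following statements hold.*

1. *$\mathbb E|\tilde U_{ab}[d]|^4\le C(1+D/L^{a+b})$, where $C$ does not depend on $d$, $D$, or $L$.*
2. *Let $\xi_1,\xi_2\in[0,1)$ be such that $2\xi_1$, $2\xi_2$, and $\xi_1\pm\xi_2$ are nonzero in $\mathbb T$. For any finite set of pairs $(a,b)$ whose orders are not resolved, the variables $\tilde U_{ab}[\lfloor D\xi_i\rfloor]$ converge jointly in distribution to independent variables $W_{ab}(\xi_i)$. For a dense order, $W_{ab}(\xi)\sim\mathcal{CN}(0,f_{ab}(\xi))$. For a critical order,*
$$W_{ab}(\xi)=\mu_{ab}^{-1/2}\sum_{t\in\Pi_{ab}}\Gamma_t\operatorname{sinc}(t),$$
*where the $\Gamma_t$ are independent copies of $\Gamma$ and the sum converges in mean square.*

*Proof.* Since $\tilde U_{ab}[d]^*=\tilde U_{ba}[-d]$, every mixed moment has the form $\mathbb E\prod_{i=1}^m\tilde U_{a_ib_i}[d_i]$. Let $k_i=a_i+b_i$. Expanding the product gives a sum over $m\times L$ matrices $\mathbf E$ with rows $\varepsilon_i\in\mathcal E_{a_ib_i}$. The term for $\mathbf E$ is

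$$\prod_i\sqrt{\frac{a_i!b_i!}{L^{k_i}}}\;\cdot\;\mathbb E\prod_ig^{\varepsilon_i}\;\cdot\;D^{m/2}\,\mathbb E\prod_iK\Big(\varepsilon_i\cdot\theta-\frac{d_i}D\Big).\tag{6}$$

By circular symmetry, this term vanishes unless every column of $\mathbf E$ sums to zero. We may thus assume that each of the $\nu$ nonzero columns has at least two nonzero entries. We call a class of matrices under column permutations a *pattern*. The number of patterns is bounded, and each contains at most $L^\nu$ matrices.

*Step 1: A rank bound.* The last factor of (6) equals

$$D^{-m/2}\sum_{\mathbf n\in\{0,\dots,D-1\}^m}e\Big(-\sum_i\frac{n_id_i}D\Big)\,\mathbb E\big[e(\mathbf n^{\mathrm T}\mathbf E\theta)\big].$$

Because the PDF is a trigonometric polynomial, the expectation vanishes unless $\mathbf n^{\mathrm T}\mathbf E$ takes one of a bounded number of values. Each value is taken by at most $D^{m-R}$ vectors $\mathbf n$, where $R$ is the rank of $\mathbf E$. A pattern therefore contributes $\mathcal O(L^{\nu-\sum_ik_i/2}D^{m/2-R})$.

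Let $\mathcal B_1$ index a basis among the rows. Let $\mathcal B_2$ index a maximal independent set among the other rows, and let $\mathcal C$ index the rest. A row in $\mathcal C$ lies in the span of $\mathcal B_1$ and in the span of $\mathcal B_2$. A column that is nonzero in such a row is thus nonzero in both $\mathcal B_1$ and $\mathcal B_2$. It follows that every nonzero column has at least two nonzero entries in $\mathcal B_1\cup\mathcal B_2$, so that

$$\Delta\triangleq\sum_{i\in\mathcal B_1\cup\mathcal B_2}k_i-2\nu\ge0 .$$

As $R=|\mathcal B_1|\ge|\mathcal B_2|$, the contribution of the pattern is at most a constant times

$$L^{-\Delta/2}\;D^{-(|\mathcal B_1|-|\mathcal B_2|)/2}\prod_{i\in\mathcal C}\big(D/L^{k_i}\big)^{1/2}.\tag{7}$$

The rows are nonzero and sum to zero, so $\mathcal B_2$ is nonempty. For $m=4$ we thus have $|\mathcal C|\le2$, which proves part 1.

*Step 2: The surviving patterns.* In part 2, all ratios $D/L^{k_i}$ are bounded. Hence (7) tends to zero unless $\Delta=0$, $|\mathcal B_1|=|\mathcal B_2|$, and all rows in $\mathcal C$ have critical order.

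In this case, $\mathcal B_2$ is also a basis. Every nonzero column then has exactly one nonzero entry in $\mathcal B_1$ and exactly one in $\mathcal B_2$. The supports of the rows in either basis thus partition the nonzero columns. Each row of one basis is a combination of rows of the other, so the two partitions coincide and the rows agree up to sign.

The support of a row in $\mathcal C$ is a union of parts of this partition. Its size is the critical order, which is the smallest order present. The row therefore equals a single basis row up to sign.

Consequently, the rows split into blocks with disjoint supports. Each block consists of $h$ copies of some $\varepsilon$ and $h$ copies of $-\varepsilon$, for some $h\ge1$.

*Step 3: The value of a block.* Different blocks involve independent paths, so (6) factors over the blocks. Write the rows of a block as $\sigma_i\varepsilon$, where $\varepsilon\in\mathcal E_{ab}$ is its first row and $\sigma_i=\pm1$. Up to a factor $1+o(1)$, there are $L^k/(a!b!)$ choices of $\varepsilon$ for each block. The block thus contributes

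$$\Big(\frac{a!b!D}{L^k}\Big)^{h-1}\mathbb E|\Gamma|^{2h}\cdot D\int_{\mathbb T}\prod_iK\Big(\sigma_it-\frac{d_i}D\Big)f_{ab}(t)\,dt .$$

If two of the points $\sigma_id_i/D$ have different limits in $\mathbb T$, the integral is $\mathcal O(D^{-1}\int|K|)=o(1/D)$. Otherwise, our assumption on $\xi_1$ and $\xi_2$ forces all $\sigma_id_i$ to coincide, which also determines the signs. The block then consists of $h$ copies of one variable $\tilde U_{ab}[\lfloor D\xi\rfloor]$ and $h$ copies of its conjugate. Since $f_{ab}$ is continuous, dominated convergence shows that its contribution tends to

$$\mu_{ab}^{1-h}\,\mathbb E|\Gamma|^{2h}\,f_{ab}(\xi)\int_{\mathbb R}\operatorname{sinc}^{2h}(t)\,dt .\tag{8}$$

For a dense order, $\mu_{ab}^{1-h}$ is to be read as $1$ if $h=1$ and as $0$ otherwise.

The limiting moment is therefore a sum, over partitions of the $m$ factors into such blocks, of products of the terms (8). By Campbell's theorem [19], these terms are the cumulants of $W_{ab}(\xi)$ with $h$ plain and $h$ conjugated arguments, and all its other cumulants vanish. The moment–cumulant formula shows that all mixed moments converge to those of independent variables $W_{ab}(\xi_i)$. Because $\Gamma$ is bounded, these variables have finite moment-generating functions, so their moments determine their joint distribution. ∎

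### C. Combining the Results

Fix $u\in\mathbb C$. Campbell's theorem gives $\mathbb E\chi_u(c_{ab}W_{ab}(\xi))=\exp(-f_{ab}(\xi)\Psi_{ab})$. Here, $\Psi_{ab}=|u|^2P_{ab}$ for a dense order, and

$$\Psi_{ab}=\mu_{ab}\int_{\mathbb R}\mathbb E\Big[1-\cos\Big(2\mu_{ab}^{-1/2}\,\Re\{u^*c_{ab}\Gamma\}\operatorname{sinc}(t)\Big)\Big]dt$$

for a critical order. Set $\Psi_{ab}=0$ for resolved orders. The inequality $|\cos s-\cos t|\le|s^2-t^2|/2$ shows that $0\le\Psi_{ab}\le|u|^2P_{ab}$ and that $\Psi_{ab}$ is continuous in $\Gamma$ with respect to mean-square convergence.

Consider first a smooth model and a finite sum $\mathbf z=\sum c_{ab}\tilde{\mathbf U}_{ab}$ without resolved orders. We have $D^{-1}\sum_d\chi_u(z_d)=\int_0^1\chi_u(z_{\lfloor D\xi\rfloor})\,d\xi$. Lemma 4 applies to almost every pair $(\xi_1,\xi_2)$. By dominated convergence, the mean of this average converges and its variance tends to zero, so that

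$$\frac1D\sum_d\chi_u(z_d)\to\int_{\mathbb T}\exp\Big(-\sum f_{ab}(\xi)\Psi_{ab}\Big)d\xi .$$

We now remove the restrictions, using $|\chi_u(z+z')-\chi_u(z)|\le2\min\{1,|u||z'|\}$.

- By (5), the limit holds in the original model. The right side passes to the limit because $\|f_{ab}-f'_{ab}\|_1\le k\|f-f'\|_1$ and $\Psi_{ab}$ is continuous in $\Gamma$.
- By Lemma 2, adding finitely many resolved orders does not change the limit.
- By Lemma 1, each $\mathbf U_{ab}$ may be replaced by $H_{ab}(\mathbf x)$.
- The orders above $k_{\max}$ have total power $\sum_{k>k_{\max}}P_k$, which is arbitrarily small. The limit therefore holds for $\mathbf z=\mathbf Fq(\mathbf x)$, with the sum taken over all $(a,b)$.

Lemma 1 also gives $V_D\to V$. Lemma 3 now yields

$$\frac1D\sum_d\chi_u(y_d)\to e^{-|u|^2V}\int_{\mathbb T}\exp\Big(-\sum_{a,b}f_{ab}(\xi)\Psi_{ab}\Big)d\xi=\mathbb E\big[e^{-|u|^2S}\big].$$

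For the last equality, note that given $g_2,\dots,g_k$, the variable $\Gamma$ is $\mathcal{CN}(0,G)$ with $G=|g_2\cdots g_k|^2$. For a critical order, we thus have

$$\Psi_{ab}=\mu_{ab}\int_{\mathbb R}\mathbb E\Big[1-\exp\big(-|u|^2P_{ab}G\operatorname{sinc}^2(t)/\mu_{ab}\big)\Big]dt,$$

and $f_{ab}(\xi)\Psi_{ab}$ is the Laplace exponent of the corresponding Poisson sum in (3).

The right side is the characteristic function of $Y$. The empirical distributions are tight because $\|\mathbf y\|_D\le\sup|Q|$. Passing to subsequences that converge almost surely on a countable dense set of $u$ proves weak convergence in probability.

The function $\Pr[|Y|^2>z]=\mathbb E[e^{-z/S}]$ is continuous and strictly decreasing. The sample median of $|\mathbf y|^2$ therefore converges to the unique median of $|Y|^2$, which gives $\widehat N_0\to N_\infty$. Since $S\ge V$, we have $N_\infty\ge V$.

For the upper bound, we refine the concavity argument of [1, Lem. 4]. The resulting inequality is also a case of classical bounds for decreasing hazard rates [20]. The function $2^{-1/s}$ is convex on $(0,\frac12\log2]$ and concave beyond. Its tangent at $s=1$ is positive at $s=0$, where the function tends to zero. Hence

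$$2^{-1/s}\le\tfrac12+\tfrac{\log2}2(s-1)\qquad\text{for all }s>0,$$

with equality only at $s=1$. Setting $s=S/N_\infty$ and taking expectations gives $N_\infty\le\mathbb E[S]$, with equality only if $S=N_\infty$ almost surely. The converse is immediate. ∎

## Appendix B: Proofs of Corollaries 1 and 2 and Proposition 1

*Proof of Corollary 1.* For uniform $f$, all $f_{ab}$ equal one. Orders below $1/\alpha$ are resolved and orders above it are dense, so $S$ equals the stated constant. If $L=D^{o(1)}$, all orders are resolved and $S=V$. ∎

*Proof of Corollary 2.* Order one is resolved, so $N_\infty\le\mathbb E[S]\le N_B$. Equality holds throughout if and only if $S=N_B$ almost surely. By Lemma 2, $\mathbf y-\mathbf s$ has the same limiting distribution as $\mathbf y$. By uniqueness of the Laplace transform, this distribution is $\mathcal{CN}(0,N_B)$ if and only if $S=N_B$ almost surely.

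If $\kappa$ is resolved, then $\mathbb E[S]\le N_B-P_\kappa$. If $\kappa$ is critical, the Poisson sum in (3) makes $S$ nonconstant. If $\kappa$ is dense, then $S=V+\sum_{a+b\ge2}P_{ab}f_{ab}(\xi)$, which equals $N_B$ for uniform $f$. This proves part 1.

For part 2, let $X,X'$ be jointly circularly-symmetric standard complex Gaussians with $\mathbb E[XX'^*]=\phi$. Equation (1) and the arcsine law [5] give

$$\sum_{a,b}P_{ab}\,\phi^a(\phi^*)^b=\mathbb E[q(X)q(X')^*]=\frac4\pi\big(\arcsin(\rho\Re\phi)+j\arcsin(\rho\Im\phi)\big).\tag{9}$$

Taking $\phi$ real yields the $P_k$ of Section IV-A, so $\kappa=3$. Now take $\phi=\mathbb E[e(m\theta_1)]$ for an integer $m\ne0$. The corresponding Fourier coefficient of $\sum_{a+b\ge2}P_{ab}f_{ab}$ is the right side of (9) minus $4\rho\phi/\pi$. Since $\arcsin t=t$ only at $t=0$, this coefficient vanishes only if $\phi=0$. Hence $S$ is constant only if $f$ is uniform. ∎

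*Proof of Proposition 1.* Condition on the channel. Almost surely, $1,\theta_1,\dots,\theta_L$ are rationally independent. The functions $q$ and $v$ are continuous, being built from Gaussian convolutions of bounded functions. Weyl's equidistribution theorem shows that $V_D$ converges to the stated integral, which is positive and has mean $V$.

Approximating by trigonometric polynomials on $\mathbb T^L$, we see that $q(x_n)$ is, uniformly in $n$, arbitrarily close to a finite sum of terms $c\,e(nt)$. By (4) with $\Lambda=D$, the transform of each such term has an empirical distribution that concentrates at zero. The same then holds for $\mathbf Fq(\mathbf x)$. By Lemma 3, the limiting empirical distribution of $\mathbf y$ is complex Gaussian with variance $\lim V_D$, and the claim follows. ∎

## Appendix C: Proof of Theorem 2

Let $\mathbf p=\mathbf F\sum c_{ab}H_{ab}(\mathbf x)$, where the sum runs over the resolved orders $k\ge2$. For any square-integrable $\psi$, the inner product $\langle\boldsymbol\zeta,\psi(\mathbf x)\rangle$ has zero mean and variance $\mathcal O(1/D)$. Also, $\|\boldsymbol\zeta\|_D^2-V_D\to0$. Lemma 1 and the unitarity of $\mathbf F$ thus give

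$$\|\mathbf y\|_D^2\to E_y,\qquad\|\mathbf s\|_D^2,\ \langle\mathbf y,\mathbf s\rangle\to P_1,\qquad\|\mathbf p\|_D^2,\ \langle\mathbf y,\mathbf p\rangle\to P_{\rm res},\qquad\langle\mathbf s,\mathbf p\rangle\to0 .\tag{10}$$

Lemmas 1 and 2, with a truncation of the sum, give $D^{-1}\sum_d\min\{|p_d|^2,1\}\to0$. Since $\|\mathbf p\|_D$ is bounded in probability, the Cauchy–Schwarz inequality yields $D^{-1}\sum_d|p_d|\to0$. The same holds for $\mathbf s$.

### A. Lower Bound on the Error

Write $\boldsymbol\eta=\eta(\mathbf y;\hat\tau)$ and fix $T>0$. If $\hat\tau>T$, then the optimality of $\hat\tau$ in (2) and $B_D\ge0$ imply

$$\|\eta(\mathbf y;T)-\boldsymbol\eta\|_D^2\le A_D(\hat\tau)-A_D(T)\le\widehat NB_D(T)\le\frac{2\widehat N\|\mathbf y\|_D^2}{T^2}.$$

The entries of $\mathbf y-\eta(\mathbf y;\min\{\hat\tau,T\})$ have modulus at most $T$. Whether or not $\hat\tau>T$, we therefore have

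$$|\langle\mathbf y-\boldsymbol\eta,\mathbf p\rangle|\le\frac TD\sum_d|p_d|+\frac{\sqrt{2\widehat N}\,\|\mathbf y\|_D\|\mathbf p\|_D}T .$$

Letting $D\to\infty$ and then $T\to\infty$ shows that $\langle\boldsymbol\eta,\mathbf p\rangle\to P_{\rm res}$. In the same way, $\langle\boldsymbol\eta,\mathbf s\rangle\to P_1$. The Cauchy–Schwarz inequality for $\boldsymbol\eta$ and $\mathbf s+\mathbf p$ now gives

$$\|\boldsymbol\eta\|_D^2\ge P_1+P_{\rm res}-o_P(1).$$

Part 1 follows from

$$\|\boldsymbol\eta-\mathbf s\|_D^2=\|\boldsymbol\eta\|_D^2-P_1+o_P(1),\qquad\min_\gamma\|\gamma\boldsymbol\eta-\mathbf s\|_D^2=\|\mathbf s\|_D^2-\frac{|\langle\boldsymbol\eta,\mathbf s\rangle|^2}{\|\boldsymbol\eta\|_D^2}.$$

### B. Upper Bound on the Error

Under the assumptions of part 2, $Y\sim\mathcal{CN}(0,N_\infty)$ with $N_\infty=E_y-P_1-P_{\rm res}$. By Theorem 1, the monotone functions $A_D$ and $B_D$ converge to their continuous counterparts $A$ and $B$ for $Y$. The convergence is therefore uniform on bounded intervals.

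Stein's identity at zero signal gives $A(\tau)+N_\infty B(\tau)=N_\infty+\mathbb E|\eta(Y;\tau)|^2$. Since $N\ge N_\infty$, we have

$$A(\tau)+NB(\tau)\ge N_\infty+\mathbb E|\eta(Y;T)|^2>N_\infty\qquad\text{for }0\le\tau\le T .$$

On the other hand, $A(\tau)\to N_\infty$ and $B(\tau)\to0$ as $\tau\to\infty$. Hence $\Pr[\hat\tau>T]\to1$ for every $T$. On this event,

$$A_D(T)\le A_D(\hat\tau)\le A_D(\hat\tau)+\widehat NB_D(\hat\tau)\le A_D(T)+\widehat NB_D(T).$$

Letting $D\to\infty$ and then $T\to\infty$ gives $A_D(\hat\tau)\to N_\infty$ and $\widehat{\mathit{MSE}}(\hat\tau)\to N_\infty-N$.

Finally, $|y_d|=|\eta_d|+\min\{|y_d|,\hat\tau\}$, so that

$$\|\boldsymbol\eta\|_D^2\le\|\mathbf y\|_D^2-A_D(\hat\tau)\to P_1+P_{\rm res}.$$

This matches the lower bound and completes the proof. ∎

## Appendix D: Proof of Theorem 3

By passing to subsequences, we may assume that the limits $\lambda_k$ exist.

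### A. A Window of Good Thresholds

**Lemma 5.** *Let $1\ll L\ll D$, and let $\tau=\tau(D)$ be deterministic.*

1. *If $1+D/L^2\ll\tau^2\ll D/L$, then $|||\eta(\mathbf y;\tau)-\mathbf s|||\to0$.*
2. *If $\tau^2\gg D/L$, then $|||\eta(\mathbf y;\tau)|||\to0$.*

*Proof.* Fix $\delta>0$. By Lemma 1 and (5), there are a smooth model and an order $k_{\max}$ such that

$$\mathbf z=\tilde{\boldsymbol\zeta}+\sum_{2\le a+b\le k_{\max}}c_{ab}\tilde{\mathbf U}'_{ab}$$

satisfies $|||\mathbf y-\mathbf s-\mathbf z|||\le\delta$ for large $D$. The fourth moments of $\tilde\zeta_d$ are bounded, so Lemma 4 gives $\mathbb E|z_d|^4\le C(1+D/L^2)$.

We have $|\eta(z;\tau)|^2\le|z|^4/\tau^2$, and $\eta(\cdot\,;\tau)$ is 1-Lipschitz. As $\delta$ is arbitrary, $|||\eta(\mathbf y-\mathbf s;\tau)|||\to0$ whenever $\tau^2\gg1+D/L^2$. Including order one in the same argument proves part 2.

For part 1, let $s,z\in\mathbb C$ and $z'=z-\eta(z;\tau)$. Since $|z'|\le\tau$, the quantity $|\eta(s+z';\tau)-s|$ is at most $2|s|$ and at most $2\tau$. Hence

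$$|\eta(s+z;\tau)-s|\le|\eta(z;\tau)|+2\min\{|s|,\tau\}.$$

Apply this with $s=s_d$ and $z=y_d-s_d$. The first term was handled above. The second vanishes in mean square, averaged over $d$, by Lemma 2 with $k=1$. ∎

The geometric mean $\tau_0^2=\sqrt{D/L+D^2/L^3}$ of the two ends of the window lies in the window, because their ratio $L/D+1/L$ tends to zero.

### B. Estimating the Number of Paths

Let $\Sigma_i$ be the sum of the $i$ largest entries of $|\mathbf y|^2$ divided by $D$, with $\Sigma_i=\Sigma_D$ for $i>D$. Since $V\le N_\infty\le N_B$, the quantity $\widehat E_s/2$ converges to a number in $[P_1/2,\sum_kP_k/2]$. By the assumption of the theorem, this number lies in $(0,P_1)$.

Let $\omega\to\infty$ be any sequence. With $\tau^2=\sqrt\omega\,D/L$, part 2 of Lemma 5 gives

$$\Sigma_{\lfloor L/\omega\rfloor}\le2/\sqrt\omega+2\|\eta(\mathbf y;\tau)\|_D^2\to0 .$$

Next, take $\tau^2=\max\{\tau_0^2,\;D\sup|Q|^2/(\omega L)\}$, which lies in the window. At most $\omega L$ entries of $\mathbf y$ exceed $\tau$ in modulus. Part 1 of Lemma 5 and (10) give

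$$\Sigma_{\lceil\omega L\rceil}\ge\|\eta(\mathbf y;\tau)\|_D^2\to P_1 .$$

Thus $L/\omega<\widehat L\le\lceil\omega L\rceil$ with probability tending to one.

### C. Combining the Results

Choose $\omega$ to grow sufficiently slowly. With probability tending to one, $\check\tau$ then lies between two deterministic thresholds $\tau_1\le\tau_2$ that are both in the window. On this event,

$$|\eta(y_d;\check\tau)-\eta(y_d;\tau_1)|\le|\eta(y_d;\tau_2)-\eta(y_d;\tau_1)|\qquad\text{for all }d .$$

Lemma 5, applied to $\tau_1$ and $\tau_2$, gives $\|\hat{\mathbf s}-\mathbf s\|_D\to0$. The other two limits follow from (10). ∎

## Appendix E: Proof of Theorem 4

Let $X$ be a real standard Gaussian variable. Averaging over the noise multiplies the $k$th Hermite coefficient of $Q_0(\sigma X)$ by $\rho^{k/2}$, by Mehler's formula. The $H_{ab}$ of order $k$ span the same space as the products of Hermite polynomials in $\sqrt2\Re x$ and $\sqrt2\Im x$ of total degree $k$. Hence

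$$P_k=\frac{2\rho^k}{k!}\big(\mathbb E[Q_0(\sigma X)\mathit{He}_k(X)]\big)^2 .$$

Suppose that $Q_0$ has jumps of heights $\Delta_i$ at $\sigma t_i$ for $i=1,\dots,m$, where $m\le M-1$. Integration by parts gives

$$\mathbb E[Q_0(\sigma X)\mathit{He}_k(X)]=\sum_i\Delta_i\varphi(t_i)\mathit{He}_{k-1}(t_i),\qquad k\ge1 .$$

Since $P_1>0$, we can normalize the numbers $\Delta_i\varphi(t_i)$ to weights $\omega_i$ that sum to one. Then $P_2=\dots=P_{k-1}=0$ if and only if the quadrature rule with nodes $t_i$ and weights $\omega_i$ is exact for the Gaussian distribution up to degree $k-2$.

The rule is not exact for $\prod_i(t-t_i)^2$, to which it assigns the value zero. Thus $\kappa-2\le2m-1\le2M-3$. Equality requires $m=M-1$ and exactness up to degree $2m-1$. The Gauss–Hermite rule has this property and is the only rule with $m$ nodes that does [21, Sec. 3.4]. ∎
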